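# Short Proofs for Explaining Rankings with Hidden Group Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Shetiya, Bhore, Golia and Chakraborty [KDD'26] ask whether an observed ranking can be produced by a linear utility function when a few items receive hidden bonuses. Their main result is that the problem is NP-hard in general, but solvable in polynomial time when the dimension and the number of groups are constant. We give short, elementary proofs of both halves. Hardness follows directly from Vertex Cover, with two tuples per vertex and per edge. It holds even with positive weights, no ties and a single bonus group. The algorithms use only Gaussian elimination, followed by a longest increasing subsequence or a greedy scan. They meet the running times in the original theorems, and for $g$ groups in dimension $d$ they lower the exponent of $n$ from $2(d+g)$ to $d+g+1$.

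## 1 Introduction

Applicants are often ranked by a weighted sum of their attributes, with extra points awarded to certain groups [5]. An auditor may see the attributes and the final order, but neither the weights nor the extra points.

**Example 1.** Three applicants have marks $(1,3)$, $(3,1)$ and $(2,2)$, listed from worst to best. The third is the average of the other two, so no linear score puts it strictly above both. The weights $(2,1)$ give scores $5,7,6$, and a bonus of $2$ for the third applicant then explains the ranking.

*Problem (Informal) Formulation.* Yan et al. [12] formalize the auditor's task in two ways. In SGBLR, at most $k$ items receive arbitrary bonuses. In $g$-GBLR, those bonuses must be positive and take at most $g$ values. They give fixed-dimension algorithms for both problems [12, Theorem 4 and Appendix D], and prove that SGBLR is NP-hard when the dimension is unbounded [12, Theorem 8].

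### 1.1 Our Contributions

We reprove all three statements, without using any lemma of [12].

- **Algorithms.** The original proofs count the cells of a hyperplane arrangement. They list the cells using the algorithm of Rada and Černý [10] and Megiddo's linear-time linear programming [9]. We replace these three tools with one elementary lemma, which reduces the search to solving small systems of linear equations. For $g$-GBLR, a greedy scan also replaces a dynamic program for a budgeted longest common subsequence.

- **Hardness.** The original proof passes from MaxCut through Max-1-in-2-SAT. It pads the ranking with long blocks of zero vectors, and uses a minimality argument to keep bonuses off the padding. It relies on ties, negative weights and negative bonuses. Our reduction needs none of these, and its soundness comes down to four comparisons.

The same reduction rules out every constant-factor approximation of the number of bonuses, unless P = NP.

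## 2 Preliminaries

**Data model.** The input consists of tuples $t_1,\dots,t_n\in\mathbb R^d$, indexed from worst to best in the observed ranking $\pi$, and an integer $k\ge0$.

**Utility model.** Weights $w\in\mathbb R^d$ and bonuses $v\in\mathbb R^n$ give $t_i$ the score $w\cdot t_i+v_i$. They *realize* $\pi$ if
$$w\cdot t_i+v_i\ \lhd\ w\cdot t_{i+1}+v_{i+1}\qquad(1\le i<n).\tag{1}$$

**Conventions.** Different parts of [12] use different conventions, so we allow both options in each of the following choices.

- The relation $\lhd$ is either $<$ (no ties) or $\le$ (ties allowed).
- The *admissible* weight vectors are either those with all entries non-zero, or those with all entries positive.

Every result below holds in all four versions. Normalizing positive weights to sum to $1$ changes nothing, since $(w,v)$ can be rescaled. When $\lhd$ is $<$, permitting zero weights also changes nothing, since a small perturbation of $w$ preserves (1).

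*Problem formulation.*

**Definition 2 (SGBLR).** Decide whether $\pi$ is realized by an admissible $w$ and some $v\in\mathbb R^n$ with at most $k$ non-zero entries.

**Definition 3 ($g$-GBLR).** Decide the same question with the added requirement that every $v_i$ lies in $\{0,\beta_1,\dots,\beta_g\}$, for some $\beta_1,\dots,\beta_g>0$. Here $g\ge1$, and the groups consist of the tuples sharing a non-zero bonus. Groups may be empty.

As in [12], running times count arithmetic operations and comparisons, and treat $d$ as a constant.

## 3 Algorithmic Framework

### 3.1 Algorithmic Results for SGBLR

**Theorem 4.** *A deterministic algorithm finds a solution of SGBLR, or reports that none exists, in time $O(n^{2d+1}\log n)$.*

We first identify a short list of weight vectors that it suffices to try. Put $\varepsilon=1$ if $\lhd$ is $<$, and $\varepsilon=0$ if $\lhd$ is $\le$.

**Definition 5 (Corner).** Let $A\subset\mathbb R^D$ be finite. A *corner* of $A$ is a point $z\in\mathbb R^D$ that is the unique solution of some $D$ of the equations
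$$z_j=1,\quad z_j=-1\quad(1\le j\le D),\qquad a\cdot z=\varepsilon\quad(a\in A).$$

All corners can be listed by running Gaussian elimination on each of the at most $\binom{|A|+2D}{D}$ choices of equations.

**Lemma 6.** *Suppose $z^*\in\mathbb R^D$ has no zero entry. Then some corner $z$ of $A$ has the same signs as $z^*$, and satisfies $0\lhd a\cdot z$ for every $a\in A$ with $0\lhd a\cdot z^*$.*

*Proof.* It suffices to find a corner that solves the system
$$\operatorname{sign}(z^*_j)\,z_j\ge1\quad(1\le j\le D),\qquad a\cdot z\ge\varepsilon\quad(a\in A,\ 0\lhd a\cdot z^*).$$
A large multiple of $z^*$ is a solution. Choose a solution $z$ at which as many inequalities as possible are tight.

If the tight inequalities have rank less than $D$, they stay tight along a line through $z$. All solutions lie in one orthant, which contains no line. So the solutions on this line form a closed interval with an endpoint. At that endpoint a further inequality is tight, a contradiction. Hence the rank is $D$, and $z$ is a corner. ∎

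*Algorithm for SGBLR.* Let $A=\{t_j-t_i:i<j\}$. For each admissible corner $w$ of $A$:

1. Compute a longest $\lhd$-increasing subsequence of $w\cdot t_1,\dots,w\cdot t_n$. This takes $O(n\log n)$ time [4].
2. If its length is at least $n-k$, give its members bonus $0$. Extend their scores to a $\lhd$-increasing sequence on all $n$ positions, give each remaining tuple the bonus that produces its assigned score, and return $(w,v)$.

If no corner succeeds, report that there is no solution.

*Proof of Theorem 4.* Any output is a solution by construction. Conversely, let $(w^*,v^*)$ be a solution. At least $n-k$ tuples have no bonus, and they form a $\lhd$-increasing subsequence under $w^*$. By Lemma 6 they also do so under some admissible corner, so the algorithm succeeds. There are $O(n^{2d})$ choices of equations, and each costs $O(n\log n)$ time. ∎

### 3.2 Algorithm for $g$-GBLR

The next bound implies the bound $O(g^{2(d+g)}n^{2(d+g)})$ of [12].

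**Theorem 7.** *A deterministic algorithm finds a solution of $g$-GBLR, or reports that none exists, in time $O(g^{2(d+g)}n^{d+g+1})$.*

Following [12], we treat the bonus values as extra unknowns. Write $z=(w,\beta_1,\dots,\beta_g)\in\mathbb R^D$, where $D=d+g$, and put $\beta_0=0$. Let $A$ consist of the coefficient vectors of the linear forms
$$w\cdot(t_{i+1}-t_i)+\beta_s-\beta_r\qquad(1\le i<n,\ \ 0\le r,s\le g).$$

*Algorithm for $g$-GBLR.* For each corner of $A$ with $w$ admissible and $\beta_1,\dots,\beta_g>0$:

1. Set $v_1=0$. For $i=1,\dots,n-1$, let $v_{i+1}$ be the smallest of $\beta_0,\dots,\beta_g$ that satisfies the $i$-th condition of (1). If there is none, discard the corner.
2. If at most $k$ entries of $v$ are non-zero, return $(w,v)$.

If no corner succeeds, report that there is no solution.

*Proof of Theorem 7.* Any output is a solution. Conversely, take a solution, and let $r_i\in\{0,\dots,g\}$ be the index of the bonus it gives to $t_i$. With these indices fixed, each condition in (1) has the form $0\lhd a\cdot z$ with $a\in A$. By Lemma 6, some corner tried by the algorithm realizes $\pi$ with the bonuses $u_i=\beta_{r_i}$.

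At this corner the scan maintains $v_i\le u_i$. This is true for $i=1$. If it is true for $i$, then
$$w\cdot t_i+v_i\ \le\ w\cdot t_i+u_i\ \lhd\ w\cdot t_{i+1}+u_{i+1},$$
so $u_{i+1}$ is an available choice and $v_{i+1}\le u_{i+1}$. The scan therefore finishes, with $v_i=0$ whenever $u_i=0$, and the algorithm succeeds.

For the running time, $|A|+2D\le cg^2n$ with $c=2d+4$. So there are at most $(cg^2n)^D/D!$ choices of equations, each costing $O(D^3n)$ time. Since $c^DD^3/D!$ is bounded in terms of $d$ alone, the total is $O(g^{2D}n^{D+1})$. ∎

## 4 Hardness Results

The dimension is now part of the input.

**Theorem 8.** *SGBLR is NP-hard, and so is $g$-GBLR for every fixed $g\ge1$.*

We reduce from Vertex Cover: given a graph and an integer $k$, decide whether some set of at most $k$ vertices meets every edge. This problem is NP-hard [8].

**Reduction from Vertex Cover.** Number the vertices $1,\dots,p$ and the edges $p+1,\dots,N$. Let $e_0,e_1,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. Create one pair of tuples for each number:
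$$
\begin{array}{lll}
\text{vertex }x: & a_x=10x\,e_0+e_x, & b_x=(10x+2)\,e_0,\\[2pt]
\text{edge }i\text{ with ends }x,y: & a_i=(10i+5)\,e_0, & b_i=10i\,e_0+e_x+e_y.
\end{array}
$$
The ranking $\pi$, from worst to best, is $a_1,b_1,a_2,b_2,\dots,a_N,b_N$. The budget is $k$.

Without bonuses, a vertex pair demands $w_x\lhd 2w_0$, and an edge pair demands $5w_0\lhd w_x+w_y$. The multiples of $10e_0$ keep different pairs apart.

**Lemma 9.** *If $C$ is a vertex cover, then $\pi$ is realized, with positive weights and no ties, by giving the bonus $4$ to $|C|$ tuples.*

*Proof.* Set $w_0=1$. Set $w_x=5$ for $x\in C$ and $w_x=1$ for the other vertices. Give the bonus to $b_x$ for each $x\in C$. After subtracting $10i$, the scores of $(a_i,b_i)$ are

- $(1,2)$ for a vertex outside $C$;
- $(5,6)$ for a vertex in $C$;
- $(5,6)$ or $(5,10)$ for an edge.

So each pair is in strict order, and its scores lie in $[10i+1,\,10i+10]$. The whole sequence is therefore strictly increasing. ∎

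**Lemma 10.** *If $\pi$ is realized, possibly with ties, by some $w$ with $w_0\ne0$ and at most $k$ non-zero bonuses, then the graph has a vertex cover of size at most $k$.*

*Proof.* Mark a vertex or edge if its pair contains a tuple with a non-zero bonus. Let $C$ consist of the marked vertices and one end of each marked edge, so that $|C|\le k$.

Suppose $C$ misses an edge $i$ with ends $x<y$. Then the pairs of $x$, $y$ and $i$ carry no bonus. Comparing $b_x$ with $b_y$ gives $w_0\ge0$, and hence $w_0>0$. Comparing within the three pairs gives
$$5w_0\ \le\ w_x+w_y\ \le\ 2w_0+2w_0,$$
a contradiction. ∎

*Proof of Theorem 8.* The construction takes polynomial time. By Lemma 9, a cover of size at most $k$ gives a solution to every version of both problems. By Lemma 10, a solution to any version of either problem gives such a cover. ∎

This completes the proof of the main result. Yan et al. also ask whether the number of bonus groups can be approximated. Changing the constants in the reduction gives an answer for singleton groups.

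**Corollary 11.** *It is NP-hard to approximate the minimum number of bonuses in SGBLR within any constant factor.*

*Proof.* For every $s\ge3$ and $\delta>0$, it is NP-hard to approximate minimum vertex cover in $s$-uniform hypergraphs within a factor $s-1-\delta$ [3]. Apply the reduction to such a hypergraph, summing $e_x$ over all $s$ vertices of an edge. In the tuples, replace $10$ by $L=s(s+3)$ and $5$ by $2s+1$.

In Lemma 9, use the weight $s+3$ on $C$ and the bonus $s+2$. The shifted scores become $(1,2)$, $(s+3,s+4)$ and $(2s+1,q)$ with $2s+2\le q\le L$. Each pair is in strict order and lies in $[1,L]$. In Lemma 10, the contradiction becomes $(2s+1)w_0\le2sw_0$.

So the minimum number of bonuses equals the minimum size of a cover. Taking $s$ large proves the claim. ∎

## 5 Related Work

**Explaining rankings.** The two problems, their tractability in fixed dimension and the NP-hardness of SGBLR are due to Yan et al. [12]. We know of no earlier proofs other than theirs. We keep two of their ideas: testing a fixed weight vector with a longest increasing subsequence, and treating group bonuses as coordinates. The constraint $|w_j|\ge1$ and a margin between scores appear in their integer programs. Cai [2] proves hardness results for the related problem of finding a fair linear scoring function for top-$k$ selection.

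**Inconsistent linear systems.** Johnson and Preparata [7] showed that the densest hemisphere problem is NP-hard in general and polynomial in fixed dimension. Encoding a covering problem by one inequality per element and one per set is also an established idea. Höffgen, Simon and Van Horn [6] use it for learning halfspaces, and Amaldi and Kann [1] use it for minimizing the number of violated inequalities. Our reduction adapts that idea to a single total order. The added ingredient is the coordinate $e_0$, which both separates the pairs and supplies a positive unit for the thresholds. Lemma 6 is the textbook argument that a non-empty polyhedron containing no line has a vertex [11, Chapter 8].

## 6 Conclusion and Future Work

Both sides of the complexity of bonus-aware ranking have elementary explanations. A solution can always be moved to a corner, and an uncovered edge yields four incompatible comparisons. Two questions remain. Can the exponent for SGBLR be lowered to $d+O(1)$, as Theorem 7 achieves for a constant number of groups? And how well can one approximate the number of *distinct* bonus values, which Corollary 11 does not address?
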